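# Pushdown Bernoulli Factories under a Promise, with an Application to Computational Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program calls finitely many opaque coins whose biases lie in $(0,1)$ and are only known to belong to a set $D$, the *promise*. We determine which coins it can simulate exactly when it is a first-order recursive program over finite data, that is, a pushdown automaton. The question reduces to relatively closed semialgebraic $D$. For such $D$, a function $f:D\to(0,1)$ can be simulated if and only if it has a real algebraic continuation that is proper over the whole cube of biases, keeps its value in $(0,1)$, and has a single regular sheet over $D$. The continuation may fold outside $D$. It follows that a promise can enlarge the class of simulable functions, but that no pushdown automaton doubles the bias of a coin on any infinite set. In a model of Genco's logic of knowledge and justifications, the theorem describes which exact biases an agent can trust such programs to have. For two coins and tasks given by semialgebraic relations, the existence of a correct program is undecidable.

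**Keywords:** Bernoulli factory, pushdown automaton, trust, opaque computation, real algebraic geometry.

## 1 Introduction

A stranger hands me a coin and will not say how it is weighted. I have no reason to trust the coin. Still, if both faces can come up, I can trust a procedure that uses it: toss it twice, report the first outcome if the two differ, and otherwise start again [16]. The result is exactly fair in every situation that I consider possible. Suppose now that I learn that heads has probability at most $1/4$. Fewer situations are possible, so more procedures should deserve my trust. Which ones?

The question arises in the theory of computational trust of Genco [6]. There, programs are $\lambda$-terms, opaque probabilistic components are free variables, and identities between programs may vary with the epistemic state. An agent trusts a program for a task when she knows that some piece of evidence supports its correctness. Since knowledge and evidence are factive, one program must then be correct at all the states she considers possible. The expressive power of the theory is left open in [6]. We determine it for recursive programs whose task is to produce a prescribed bias.

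A procedure that turns coins of unknown biases $p\in D$ into a coin of bias $f(p)$ is called a *Bernoulli factory* [9]. For one coin and finite automata, Mossel and Peres [10, Theorem 1.1] solved the problem for every $D$: the function must extend to a rational map $(0,1)\to(0,1)$ over $\mathbb Q$. For pushdown automata and $D=(0,1)$, they proved that $f$ must be algebraic. Nacu and Peres [11, Table 1], working on closed subintervals, list algebraicity as necessary and leave the converse open.

We give the exact condition for pushdown automata, for every promise and any finite number of coins. It depends on the biases that the promise excludes. The function has to be continued over them without reaching the values $0$ or $1$, but the continuation may be multivalued there. For example, the inverse of a certain non-monotone cubic can be simulated on $(0,1/3]$, although it has no simulable extension to $(0,1)$. On the other hand, $2p$ cannot be simulated on any interval, although unrestricted algorithms simulate it with exponential tails on $(0,1/4]$ [11].

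**Structure of the Article.** Section 2 introduces the programs and states the main theorem, which Section 3 proves. Section 4 derives explicit criteria from it. Section 5 discusses related work and applies the results to trust. Two longer proofs are in Appendix A.

## 2 Recursive Programs over Opaque Coins

Fix coins $x_1,\dots,x_d$, with $d\ge1$. Tosses are independent, and $x_i$ shows $1$ with probability $p_i$. The vector $p$ ranges over the cube $U=(0,1)^d$.

### 2.1 The Language

**Definition 1 (Program).** A program consists of finitely many *procedures*, one of which is the main one. Each procedure has a finite set of *values* and a *body*, which is a finite tree. A leaf is labelled by a value of the procedure. An inner node is labelled by a coin or by a procedure, and has one child for each outcome or value of its label. Unless stated otherwise, the main procedure has values $0$ and $1$.

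A run starts at the root of a body. At an inner node it tosses the coin or runs the procedure, and moves to the corresponding child. At a leaf it returns the label. Its *running time* is the total number of nodes visited.

These programs are pure $\lambda$-terms with free variables $x_i$, as in [6]. A value is a selector $\lambda z_1\dots z_k.z_v$, a node applies its label to its subtrees, and recursion uses a fixed-point combinator. They are also equivalent to pushdown automata reading coin tosses. An automaton keeps the pending calls on its stack. Conversely, a state and a stack symbol determine a procedure, which returns the state reached when that symbol has been removed.

### 2.2 The Semantics

**Definition 2 (Simulation).** A program *halts at* $p$ if it terminates almost surely at $p$. Its *bias* is the probability that it returns $1$. It *simulates* $f:D\to(0,1)$ if it halts with bias $f(p)$ at every $p\in D$. It does so *efficiently* if its expected running time is finite at every $p\in D$.

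Whether a finite run has positive probability does not depend on $p\in U$. We therefore *prune* programs. We remove the values that a procedure cannot return, the subtrees to which they lead, and the procedures that can never be called. If a pruned program halts at $p$, so does each of its procedures.

Introduce a variable $\zeta_{B,w}$ for each procedure $B$ and each value $w$ of $B$. Give each edge of a body the weight $p_i$, $1-p_i$ or $\zeta_{B,w}$ of the outcome it represents. Let $r(\nu)$ be the product of the weights from the root to the node $\nu$. Let $F_{A,v}(p,\zeta)$ be the sum of $r(\nu)$ over the leaves of $A$ labelled $v$.

The iterates $z^0=0$, $z^{k+1}=F(p,z^k)$ give the probabilities of returning each value within nesting depth $k$. They increase to the vector $z(p)$ of return probabilities. Thus $z(p)$ is the least non-negative solution of $\zeta=F(p,\zeta)$, and all its coordinates are positive. The *equations of the program* are
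$$\zeta=F(p,\zeta),\qquad \sum_v\zeta_{A,v}=1\quad\text{for every procedure }A. \tag{1}$$

### 2.3 Continuations

*Semialgebraic* means definable without parameters in the ordered field $\mathbb R$. A *Nash function* is a semialgebraic real-analytic function on an open set. Closedness of a subset of a cube is always relative to that cube. A *promise* is a non-empty closed semialgebraic set $D\subseteq U$. We write $|\cdot|$ for the maximum norm.

Let $P$ be a finite tuple of polynomials in $p$ and $Y=(Y_1,\dots,Y_n)$, with real algebraic coefficients. We write $Z(P)$ for its zero set in $U\times\mathbb R^n$, and $P'$ for the matrix $\partial P/\partial Y$.

**Definition 3 (Continuation).** A *continuation* of $f:D\to(0,1)$ is a union $X$ of connected components of some $Z(P)$ such that:

1. the projection $X\to U$ is proper, and $0<Y_1<1$ on $X$;
2. for each $p\in D$, the fibre $X_p$ is a single point $y(p)$, with $y_1(p)=f(p)$, and $P'(p,y(p))$ has rank $n$.

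**Theorem 1.** *Let $D$ be a promise and $f:D\to(0,1)$. The following are equivalent:*

1. *some program simulates $f$;*
2. *some program simulates $f$ efficiently;*
3. *$f$ has a continuation.*

*A $(0,1)$-valued function on an arbitrary non-empty subset of $U$ can be simulated if and only if it is a restriction of such an $f$, for some promise $D$.*

**Example 1.** Let $q(Y)=5Y-12Y^2+8Y^3$. This cubic has the sign of $Y$ and satisfies $q(1-Y)=1-q(Y)$. Hence, for $p\in(0,1)$, all real solutions of $q(Y)=p$ lie in $(0,1)$. Its critical values are $\frac12\pm\frac1{3\sqrt6}$, both greater than $1/3$. So for $p\le1/3$ there is a unique real solution $f(p)$, and it is simple. The curve $q(Y)=p$ is a continuation, and $f$ can be simulated on $(0,1/3]$.

No extension of $f$ can be simulated on $(0,1)$. By Definition 3 and the implicit function theorem, such an extension would be analytic. It would then be a continuous right inverse of $q$ with range $(0,1)$, whereas $q$ is not injective there.

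## 3 Necessity and Sufficiency

Besides the Tarski–Seidenberg and Perron–Frobenius theorems, we use the following results from [2].

- **(F1) Growth.** A locally bounded semialgebraic function on $U$ is bounded in absolute value by a power of $1/\varepsilon$, where $\varepsilon=\prod_ip_i(1-p_i)$. (Apply Proposition 2.6.1 to the supremum of its absolute value on $\{\varepsilon\ge1/t\}$.)
- **(F2) Extension.** A continuous semialgebraic function on a promise has a continuous semialgebraic extension to $U$ (Proposition 2.6.9).
- **(F3) Finiteness.** An open semialgebraic set is a finite union of sets $\{Q_1>0,\dots,Q_l>0\}$, for polynomials $Q_j$ with real algebraic coefficients (Theorem 2.7.2).
- **(F4) Positivstellensatz.** Let $G,G_1,\dots,G_l$ be polynomials over $\mathbb Q$, with $G>0$ wherever all $G_j\ge0$. Then $\sigma G=1+\tau$, where $\sigma$ and $\tau$ are finite sums of terms $Q^2\prod_{j\in J}G_j$ with $Q$ over $\mathbb Q$ (Section 4.4, in its formal version).
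- **(F5) Artin–Mazur theorem** [1]. For a Nash function $f$ on $U$, there are Nash functions $y_1=f,y_2,\dots,y_n$ and a tuple $P$ such that $P(p,y(p))=0$ and $P'(p,y(p))$ has rank $n$ for all $p\in U$ (Theorem 8.4.4).
- **(F6) Parity.** A real algebraic curve has an even number of half-branches at each point (Section 9.5).

### 3.1 The Necessity of the Condition

Outside the promise, the equations (1) may have solutions that do not describe the behaviour of the program. These solutions form the continuation.

**Lemma 1.** *Consider a pruned program whose set $E$ of halting points is non-empty. Let $P=0$ be the system (1), and let $X=\{(p,\zeta)\in Z(P):\zeta\ge0\}$.*

*(a) $X$ is a union of components of $Z(P)$, it is proper over $U$, and $\zeta>0$ on $X$. For $p\in E$ we have $X_p=\{z(p)\}$.*

*(b) For $p\in E$, the matrix $P'(p,z(p))$ has trivial kernel.*

*(c) $E$ is a promise, and $z$ is continuous and semialgebraic on $E$.*

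*(d) If the expected running time is finite on $U$, it is continuous and semialgebraic.*

*Proof.* On $X$ we have $\zeta\ge z(p)>0$, so $X$ is open and closed in $Z(P)$. It lies in $U\times[0,1]^n$, and is therefore proper over $U$. For $p\in E$, the vector $z(p)$ belongs to $X_p$. Every point of $X_p$ dominates it and has the same sums, so equals it. This proves (a). For the rest, see Appendix A. ∎

Suppose the program simulates a $(0,1)$-valued function on a non-empty set. Its main procedure $A$ can return both values, so $0<\zeta_{A,1}<1$ on $X$. With $Y_1=\zeta_{A,1}$, the set $X$ is a continuation of the bias of the program on the promise $E$. This proves that 1 implies 3 in Theorem 1, and reduces its last sentence to the equivalence.

### 3.2 The Sufficiency of the Condition

We first build subroutines that work on a whole cube. We then use them in a recursion that is only required to halt on $D$.

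A *template* is a program that may toss additional coins $Y_1,\dots,Y_n$. We *close* templates $t_1,\dots,t_n$ by replacing each toss of $Y_j$ with a call to $t_j$.

**Lemma 2 (Recursion).** *Fix $p$, and give $Y_j$ bias $y_j$. Suppose each $t_i$ has finite expected running time, has bias $y_i$, and makes on average fewer than one toss of the additional coins. Then, after closing, $t_i$ has finite expected running time and bias $y_i$.*

*Proof.* Let $\theta<1$ bound the expected numbers of additional tosses, and let $T$ bound the expected running times. Perform the replacement down to depth $k$ only. By induction on $k$, each call halts and behaves for its caller like the coin it replaces. The expected number of template calls or additional tosses at depth $j$ is thus at most $\theta^j$. Hence the expected running time is at most $T/(1-\theta)$, and an unreplaced coin is tossed with probability at most $\theta^{k+1}$. Until that happens, the run coincides with that of the closed program. Let $k\to\infty$. ∎

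Call a template with one additional coin *eager* if it returns $1$, without tossing $Y$ again, as soon as $Y$ shows $1$. If it tosses $Y$ a total of $N$ times, then $y\,\mathbb E N$ is the probability that some toss shows $1$. So $\mathbb EN<1$ whenever an eager template has bias $y$ and can return $1$ without such a toss.

Let $\mathcal C$ be the ring of continuous semialgebraic functions on $U$. Inequalities between functions are meant at every point. Put
$$\mathcal S=\{g>0:\ g/(1+g)\text{ can be simulated efficiently on }U\},\qquad \mathcal A=\mathcal S-\mathcal S.$$
By Lemma 1, $\mathcal A\subseteq\mathcal C$.

**Lemma 3.** *The set $\mathcal S$ is closed under sums, products, quotients and square roots. A function $u:U\to(0,1)$ can be simulated efficiently if and only if $u,1-u\in\mathcal S$. If $a\in\mathcal A$ and $c\in\mathcal S$, then $a^2+c\in\mathcal S$.*

*Proof.* Exchanging the outputs inverts the odds. Coins with odds $g$ and $g'$ show $00,10,01,11$ with probabilities proportional to $1,g,g',gg'$. Return $0$ on $00$. Return $1$ on $11$ to obtain $gg'$, or on $10$ and $01$ to obtain $g+g'$. Retry in the other cases. The claim about $u$ follows by passing to and from $u/(1-u)$. Successive tosses also let us choose among finitely many options with probabilities proportional to given elements of $\mathcal S$.

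Given a coin of bias $u$, consider the following template. With probability $1/2$, return a toss of that coin. Otherwise toss $Y$ at most twice, stopping at a $1$, and return the last outcome. If $Y$ has bias $y=\sqrt u$, the template has bias $(u+2y-y^2)/2=y$ and tosses $Y$ on average $1-y/2$ times. By Lemma 2, closing it simulates $\sqrt u$. The resulting program is eager in its $u$-coin. Since $g$ is the quotient of the biases $g/(1+g)$ and $1/(1+g)$, we obtain $\sqrt g\in\mathcal S$.

Now let $a=\beta-\gamma$ with $\beta,\gamma\in\mathcal S$, and put $\alpha=c/(1+c+2\beta+2\gamma)$. Both $\alpha$ and $1-\alpha$ lie in $\mathcal S$. With probabilities proportional to $\alpha,\beta,\gamma$, respectively, return $1$, return $0$, or toss $Y$ at most twice as above. This template is eager. It reproduces the bias $y\in(0,1)$ given by
$$\gamma y^2+(\alpha+\beta-\gamma)y-\alpha=0.$$
So $y\in\mathcal S$, and
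$$a^2+c=(\gamma y+\alpha/y)^2+\alpha\bigl(c+(1-\alpha)\bigr)\in\mathcal S.\qquad∎$$

Thus $\mathcal A$ is a ring containing $\mathbb Q[p]$, and $\varepsilon\in\mathcal S$. By (F1), every locally bounded semialgebraic function on $U$ is dominated by an element of $\mathcal S$. Likewise, every positive continuous semialgebraic function on a promise dominates an element of $\mathcal S$ there: apply (F1) to its reciprocal, extended by zero. We use these two bounds freely.

**Lemma 4 (Subtraction).** *Every positive element of $\mathcal A$ lies in $\mathcal S$.*

*Proof.* Let $g_1>g_2$ be in $\mathcal S$, and put $u_i=g_i/(1+g_i)$. Since $g_1-g_2=(1+g_1)(1+g_2)(u_1-u_2)$, it suffices to treat $u_1-u_2$.

Take the equations (1) of efficient pruned programs for $u_1$ and $u_2$. Add the conditions $\zeta\ge0$, $p_i\ge0$, $1-p_i\ge0$ and $T\varepsilon=1$, with a new variable $T$. By Lemma 1(a), the real solutions are exactly the points $(p,z(p),1/\varepsilon(p))$ with $p\in U$. Each coordinate of $z$ is either $1$ or an efficiently simulable bias, so it lies in $\mathcal S$.

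Let $G$ be the difference of the coordinates representing $u_1$ and $u_2$. By (F4), with each equation read as two inequalities, $\sigma G=1+\tau$. Hence
$$(1+\sigma+\tau)\,G=1+\tau+\sigma G^2.$$
Substitute the solution. Both $1+\sigma+\tau$ and the right-hand side take the form $1+\sum_{i=1}^ks_ia_i^2$, with $s_i\in\mathcal S$, $a_i\in\mathcal A$ and, without loss of generality, $k\ge1$. This equals $\sum_is_i\bigl(a_i^2+1/(ks_i)\bigr)$, which lies in $\mathcal S$ by Lemma 3. So does the quotient $u_1-u_2$. ∎

In particular, a nowhere vanishing $a\in\mathcal A$ has the inverse $a/a^2$ in $\mathcal A$.

**Lemma 5 (Roots up to a constant).** *For $g\in\mathcal S$ and $k\ge1$, there is $w\in\mathcal S$ such that $w^k/g$ lies between two positive constants.*

*Proof.* Let $m=2^j\ge2$, and let $\gamma\in\mathcal S$ with $\gamma<1/2$. With probability $\gamma^2$, return $1$. With probability $\gamma$, apply the square-root program $j$ times to $Y$. Otherwise return $0$. This template is eager, and it reproduces a bias $y\in(0,1)$ with $y=\gamma^2+\gamma y^{1/m}$.

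Hence $w=y^{1/m}\in\mathcal S$ and $w^{m-1}=\gamma+\gamma^2/w$. Since $w\ge w^{m-1}\ge\gamma$, we obtain $\gamma\le w^{m-1}\le2\gamma$. Every $g\in\mathcal S$ is a quotient of two such $\gamma$, namely $g/(2+2g)$ and $1/(2+2g)$. This settles $k=2^j-1$. Every odd $k$ divides such a number, and square roots give the remaining cases. ∎

It is now convenient to read outputs as signs $\pm1$. By Lemma 4, every $a\in\mathcal A$ with $|a|<1$ is the mean of an efficient program. Multiplying independent signs multiplies their means.

Suppose that templates $t_j$ have means $\mu_j$. Let $c_j\in\mathcal A$ and $\omega_j\in\mathcal S$ satisfy $|c_j|<\omega_j$ and $\sum_j\omega_j<1$. With probability $\omega_j$, run $t_j$ and multiply its output by a sign of mean $c_j/\omega_j$. With the remaining probability, return a fair sign. This *mixture with weights $\omega_j$* has mean $\sum_jc_j\mu_j$.

For polynomials of degree at most $m\ge1$ in $n$ variables, let $N$ be the number of non-constant monomials, and put $\eta=1/(8Nm)$. Given a tuple $P$ of such polynomials, a vector $a$, a scalar $s>0$ and a matrix $L$, define
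$$H(W)=W-s^{-1}L\,P(a+sW). \tag{2}$$
If $P(y)=0$, then $(y-a)/s$ is a fixed point of $H$. If $LP'(a)$ is the identity, then $H$ has no linear terms. For $|\alpha|\ge2$, the coefficient of $W^\alpha$ is $-s^{|\alpha|-1}L\,\partial^\alpha P(a)/\alpha!$.

**Lemma 6.** *Suppose that the coefficients of $P$ and the entries of $a$ and $L$ lie in $\mathcal A$, and that $s\in\mathcal S$. Let $y:U\to\mathbb R^n$ satisfy $P(y)=0$ and $|y-a|\le s/2$. If all non-constant coefficients of $H$ have absolute value below $\eta$, then $y\in\mathcal A^n$.*

*Proof.* Put $w=(y-a)/s$. Since $w=H(w)$, the constant coefficients of $H$ have absolute value below $5/8$. Implement $H_i$ as a mixture of monomials in additional coins of means $W_1,\dots,W_n$. Use weight $3/4$ for the constant and weight $\eta$ for every other monomial. The expected number of additional tosses is at most $N\eta m=1/8$. By Lemma 2, $(1+w_i)/2$ can be simulated efficiently. ∎

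With constant rational $a$ and $s$, this shows that every real algebraic number lies in $\mathcal A$.

**Lemma 7 (Approximation).** *For $g,h\in\mathcal C$ with $h>0$, there is $a\in\mathcal A$ with $|g-a|<h$.*

*Proof.* We use Lemmas 5 and 6 to approximate the real roots of polynomials, and then glue local approximations. See Appendix A. ∎

Let $P$ be a tuple as in Section 2.3. Where $P'$ has rank $n$, put
$$L_0=(P'^{\top}P')^{-1}P'^{\top},\qquad \kappa=1+\max_{|\alpha|\ge2}\bigl|L_0\,\partial_Y^\alpha P/\alpha!\bigr|.$$
Suppose $y$ is continuous and semialgebraic on a promise $D$, and $P'$ has rank $n$ along its graph. Then there is $h\in\mathcal S$, with $h\le1$, such that
$$p\in D,\ |b-y(p)|\le h(p)\ \Longrightarrow\ P'(p,b)\text{ has rank }n\text{ and }h(p)\kappa(p,b)<\eta. \tag{3}$$
Indeed, the points where the rank is $n$ and $\kappa(p,b)<2\kappa(p,y(p))$ form an open neighbourhood of the graph in $D\times\mathbb R^n$. Take $h$ below $1$, below $\eta/(2\kappa(p,y(p)))$, and below the distance from $(p,y(p))$ to the complement of that neighbourhood.

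**Lemma 8.** *The ring $\mathcal A$ consists of the Nash functions on $U$. Every Nash function $U\to(0,1)$ can be simulated efficiently.*

*Proof.* Elements of $\mathcal A$ are Nash by Lemma 1 and the implicit function theorem. Conversely, given a Nash function, take $y$ and $P$ from (F5), and $h$ from (3) with $D=U$. By Lemma 7, choose $a\in\mathcal A^n$ with $|y-a|<h/2$. The entries of $L_0(p,a(p))$ lie in $\mathcal A$, so Lemma 6 applies with $s=h$. The second claim follows from Lemmas 3 and 4. ∎

Lemmas 7 and 8 hold for cubes of every dimension. They have two further consequences.

- By (F2), a continuous semialgebraic function on a promise can be approximated there by a Nash function on the cube, within any positive continuous semialgebraic tolerance.
- For disjoint closed semialgebraic sets $K_0,K_1$ and $\delta\in\mathcal S$ with $\delta<1$, there is a Nash *cutoff* $\varphi$ with $0<\varphi<1$, with $\varphi<\delta$ on $K_0$, and with $\varphi>1-\delta$ on $K_1$. To obtain it, take $\psi\in\mathcal C$ with values in $[0,1]$, equal to $i$ on $K_i$, and approximate $\delta/2+(1-\delta)\psi$ within $\delta/2$.

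*Proof of Theorem 1.* It remains to show that 3 implies 2. Let $X\subseteq Z(P)$ be a continuation. By properness, $y$ is continuous on $D$. Take $h$ as in (3).

**Step 1: rescaling the fibres.** Choose a Nash map $a$ with $|a-y|<h/16$ on $D$. Let $\mu(p)$ be the maximum of $|Y-a(p)|$ on $X_p$, or $0$ if $X_p$ is empty. By properness, $\mu$ is locally bounded and upper semicontinuous. So $\{\mu\ge h/16\}$ is closed, and it misses $D$.

Choose $b\in\mathcal S$ with $b>8\mu$. Take a cutoff $\varphi_0$ above $1/2$ on $\{\mu\ge h/16\}$ and below $h/(2b)$ on $D$. Then $s=h/2+b\varphi_0$ satisfies $s>4\mu$ on $U$ and $s<h$ on $D$. Consequently
$$\widetilde X=\{(p,W):(p,a+sW)\in X\}\subseteq U\times(-\tfrac14,\tfrac14)^n.$$
Over $p\in D$, its only point is $w(p)=(y-a)/s$.

By (3), if $L=L_0(p,a(p))$, the non-constant coefficients of (2) have absolute value below $\eta$ on $D$. These strict inequalities persist when $L$ is replaced by a matrix of Nash functions on $U$ that is sufficiently close to it on $D$. Fix such a matrix. Now $H$ has Nash coefficients, and $H(W)=W$ on all of $\widetilde X$. On $D$, its constant coefficients have absolute value below $3/8$.

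**Step 2: extending functions from the continuation.** Let $V=U\times(-1,1)^n$. Up to an affine change of coordinates, this is the cube of biases of $d+n$ coins. We claim that if $g$ is Nash on $V$ and $|g|<1$ on $\widetilde X$, then some Nash function $g^*:V\to(-1,1)$ agrees with $g$ on $\widetilde X$.

The zeros of $\widetilde P=P(p,a+sW)$ in $V$ form two disjoint closed semialgebraic sets, namely $\widetilde X$ and the rest. A cutoff yields a Nash function $e$ that is negative on the first and positive on the second. The function
$$\Delta=e+\sqrt{e^2+\textstyle\sum_j\widetilde P_j^{\,2}}$$
is Nash and non-negative, and it vanishes exactly on $\widetilde X$. Choose a positive Nash function $c$ with $c>|g|/\Delta$ on the closed set $\{|g|\ge1\}$. Then $g^*=g/(1+c\Delta)$ proves the claim.

By Lemma 8, there are efficient templates with means $R_i=(4W_i)^*$ throughout $V$. Let $\tau(p)$ be the largest of their expected running times at $(p,w(p))$. By Lemma 1(d), $\tau$ is continuous and semialgebraic on $D$.

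**Step 3: the recursion.** Let $K$ be the set where some constant coefficient of $H$ has absolute value at least $1/2$, or some other coefficient has absolute value at least $\eta$. It is closed and misses $D$. Choose a cutoff $\varphi$ such that:

- $(1-\varphi)\tau<1$ on $D$;
- $\varphi$ is so small on $K$ that, on all of $U$, the constant coefficients of $\varphi H$ are below $1/2$ and the others are below $\eta$ in absolute value.

The templates for $R_i$ were fixed before $\varphi$, so this choice is not circular. Put
$$G_i=\tfrac14(1-\varphi)R_i+\varphi H_i.$$
On $\widetilde X$ we have $G_i=W_i$. Implement $G_i$ as a mixture, with weight $(1-\varphi)/3$ for $R_i$, weight $1/2$ for the constant, and weight $\eta$ for every other monomial. The weights sum to less than $\frac13+\frac12+\frac18<1$.

For $p\in D$ and $W=w(p)$, this template has mean $w_i(p)$. Its expected number of additional tosses is at most
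$$\tfrac13(1-\varphi)\tau+N\eta m<\tfrac13+\tfrac18.$$
By Lemma 2, closing the templates gives programs with means $w_i(p)$ that are efficient on $D$.

**Step 4: the output.** Since $0<Y_1<1$ on $X$, Step 2 applies to $g=2(a_1+sW_1)-1$. Take an efficient template with mean $g^*$, and replace its additional coins by the programs of Step 3. On $D$, the result is efficient and has mean $2f-1$. Hence it has bias $f$. ∎

## 4 What a Promise Cannot Achieve

A continuation gains and loses sheets in pairs. It therefore cannot disappear over the biases that the promise excludes. In the next lemma, real parameters are allowed.

**Lemma 9.** *Let $C^\circ$ be an open semialgebraic subset of a real algebraic curve, and let $\Gamma$ be a connected semialgebraic one-dimensional manifold without boundary. Let $\pi:C^\circ\to\Gamma$ be continuous, semialgebraic and proper, with finite fibres. If the fibres over some non-empty open set are singletons, then $\pi$ is onto.*

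*Proof.* The size of the fibres is locally constant outside a finite set. By properness, the preimage of a small punctured neighbourhood of $q\in\Gamma$ consists of the half-branches at the points of $\pi^{-1}(q)$. Each maps bijectively onto one side of $q$. By (F6), the fibre sizes on the two sides have the same parity. Thus all but finitely many fibres have odd size. The image is dense and closed. ∎

**Theorem 2.** *Suppose a program simulates $f$ on a non-empty open subset of $U$, and a real polynomial $\Phi(p,Y)$ vanishes on the graph of $f$. Then $\Phi(q,\cdot)$ has a zero in $(0,1)$ for every $q\in U$.*

*Proof.* Take a continuation $X$ of the restriction of $f$ to a small closed rational box. Take a line through $q$ and the centre of the box. Let $C$ be the Zariski closure of the part of $X$ lying over both the line and the box. It is a curve with finite fibres over the line, and both $P$ and $\Phi(p,Y_1)$ vanish on it. Apply Lemma 9 to the projection of $C\cap X$ onto the part of the line inside $U$. A point over $q$ supplies the required zero. ∎

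**Corollary 1.** *For one coin, a rational function over $\mathbb Q$ can be simulated by a pushdown automaton on an infinite set if and only if it can be simulated by a finite automaton on $(0,1)$. In particular, $2p$ cannot be simulated on any infinite set. For two coins, none of $p_1+p_2$, $p_1-p_2$ and $p_1/p_2$ can be simulated on a non-empty open set.*

*Proof.* Write the function as $Q_1/Q_2$ in lowest terms. The set on which a given program simulates it is semialgebraic, so it contains an interval if it is infinite. Theorem 2, applied to $Q_2Y-Q_1$, shows that the function maps $(0,1)$ into $(0,1)$. By [10, Theorem 1.1], a finite automaton simulates it. The converse is immediate. The claims for two coins follow directly from Theorem 2. ∎

For one coin and an interval, only one candidate continuation has to be examined. Let the promise $D$ be an interval of positive length, and let $f:D\to(0,1)$ extend to a Nash function on an open interval containing $D$. Choose $y_1=f,y_2,\dots,y_n$ that generate, over $\mathbb Q[p]$, the integral closure of $\mathbb Q[p,f]$ in its fraction field. These functions are meromorphic and locally bounded, hence analytic.

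Let $P$ generate the ideal of their relations with $p$. Normal curves over $\mathbb Q$ are smooth, so $Z(P)$ is a one-dimensional manifold. Let $\Gamma_f$ be its component containing the graph of $y$ over $D$. Informally, $\Gamma_f$ is obtained by following the graph of $f$ analytically, also around its folds.

**Theorem 3.** *Under these assumptions, $f$ can be simulated on $D$ if and only if $0<Y_1<1$ on $\Gamma_f$ and $\Gamma_f$ has exactly one point over each $p\in D$. This is decidable from formulae defining $D$ and the Nash extension of $f$.*

*Proof.* Suppose the two conditions hold. Each $Y_i$ is integral over $\mathbb Q[p,Y_1]$, so $\Gamma_f$ is bounded and hence proper over $U$. Its tangent at $(p,y(p))$ is spanned by $(1,y'(p))$, so $P'$ has rank $n$ there. Thus $\Gamma_f$ is a continuation.

Conversely, let $X$ be a continuation, with points $x(p)$ over $D$. Let $C$ be the Zariski closure of $\{(p,x(p),y(p)):p\in D\}$. On $C$ we have $x_1=Y_1$. The points of $C$ that project into both $X$ and $\Gamma_f$ form an open subset of $C$. Its projection to $\Gamma_f$ is proper, has finite fibres, and has singleton fibres over the graph of $y$ on $D$. By Lemma 9 it is onto. In particular, $0<Y_1<1$ on $\Gamma_f$.

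Let $p_0\in D$. By properness and the rank condition, all points of $X$ over $p$ near $p_0$ lie on one analytic graph. Its first coordinate agrees with $f$ on an interval, and hence near $p_0$. So $Y_1=f(p)$ at all points of $\Gamma_f$ over such $p$. Since $y_i\in\mathbb Q(p)[f]$, this forces $Y=y(p)$ with finitely many exceptions. As $\Gamma_f$ has no isolated points, there are no exceptions.

Finally, integral closures and connected components can be computed, and the two conditions are then first-order statements about $\mathbb R$. ∎

## 5 Towards a Theory of Trust under Partial Knowledge

### 5.1 Related work: exact simulation and trust

Keane and O'Brien [9] characterised unrestricted factories for one coin, and Paes Leme and Schneider [12] treated several coins. Nacu and Peres [11] showed that every analytic function from a closed subinterval of $(0,1)$ to $(0,1)$ has a factory with exponential tails. All these conditions concern the function on the promise alone. Restricted machines are studied in [4, 10, 13].

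The closest work is that of Mossel and Peres [10]. They derive the equations (1), prove that their positive solution is unique when the automaton halts, and construct a pushdown automaton for $\sqrt p$. They also note that an automaton may halt on only part of $(0,1)$. Theorem 1 is the pushdown counterpart of their theorem on finite automata. Corollary 1 shows that the necessary condition listed in [11] is insufficient even for linear functions. In the special case $D=U$, the simulable functions are the Nash functions into $(0,1)$. This answers [10, Problem 4.2], which asks whether algebraicity suffices on $(0,1)$.

Several of our tools have established sources. Least fixed points and spectral radii are standard in the analysis of recursive Markov chains [3]. The function $\Delta$ follows Mostowski's separation method [2, Section 2.7]. Lemma 7 is an analogue, for functions computed by programs, of Efroymson's approximation theorem [2, Section 8.8], and its proof uses the idea of virtual roots [7]. The reduction in Theorem 5 adapts those for distributed tasks in [5, 8].

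As for trust, D'Asaro and Primiero [15] assess a probabilistic program by comparing observed frequencies with an intended distribution. We use instead the epistemic notion of [6], applied to exact behaviour.

### 5.2 Formalising trust in recursive programs

In [6], the formula $\mathrm T_a^tA$ says that agent $a$ trusts the term $t$ for the task $A$. We read it as saying that $\mathrm K_a\,j{:}A$ holds for some evidence term $j$. The formula $j{:}A$ holds at a state when $j$ is admissible for $A$ there and $A$ is true at all states accessible through the justification relation.

For a promise $D$, define a model $\mathcal M_D$ as follows.

- The states are the points of $D$. Agent $a$ cannot distinguish any two of them, and the justification relation is equality.
- Every term denotes itself. At $p$, two distinct terms are identified exactly when they are programs that halt at $p$ with the same bias.
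- For each semialgebraic $f:D\to(0,1)$, a predicate $B_f$ holds at $p$ of the programs that halt there with bias $f(p)$.
- By Section 2.2, the statement that a program $t$ simulates $f$ is a sentence about real closed fields. A numeral coding a proof of this sentence is admissible evidence for $B_f(t)$. At every state, we take the least evidence function that contains these assignments and satisfies the closure conditions of [6].

**Theorem 4.** *Let $D$ be a promise and let $f:D\to(0,1)$ be semialgebraic. There is a program $t$ such that $\mathrm T_a^tB_f(t)$ holds in $\mathcal M_D$ if and only if $f$ has a continuation.*

*Proof.* If the formula holds, then $B_f(t)$ is true at every state, so $t$ simulates $f$. Conversely, if $t$ simulates $f$, the completeness of the theory of real closed fields provides a proof of this fact. Its code justifies $B_f(t)$ at every state. Now apply Theorem 1. ∎

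**Example 2.** Bea knows that an opaque service accepts each request independently, with an unknown probability $p\in[1/10,1/4]$. She can trust a recursive program to invert the cubic of Example 1. No program could be trusted for this task by an agent who knew nothing about $p$. She cannot trust any of our programs to accept with probability $2p$, and narrowing her interval will never change this.

Suppose the service returns the exclusive or of two tosses of a hidden coin, whose bias $y$ she knows to be below $1/2$. Then $p=2y(1-y)$ determines $y$. Yet none of our programs reproduces the hidden coin, because $2Y(1-Y)=3/4$ has no real solution. The obstacle lies at a bias that she has already ruled out.

A task may also allow several output distributions. In that case there is no general decision procedure.

**Theorem 5.** *Let $D=[1/3,2/3]^2$. For some fixed $k$, the following is undecidable: given a semialgebraic set $R\subseteq D\times\mathbb R^k$, is there a program with $k$ output values that halts at each $p\in D$ with output distribution in $R_p$?*

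*Proof.* By the Novikov–Boone theorem [14, Chapter 12], there is a finite simplicial complex $K$ in which contractibility of edge loops is undecidable. Realise $K$ in the simplex of distributions on its $k$ vertices. Fix a rational $\delta>0$ such that the $\delta$-neighbourhood of $K$ retracts onto $K$. Given an edge loop, parametrised piecewise linearly as $\ell:\partial D\to K$, let $R$ require the output distribution to be within $\delta$ of $K$ on $D$, and within $\delta$ of $\ell(p)$ on $\partial D$.

If a program meets $R$, its output distribution is continuous by Lemma 1. On $\partial D$ it is homotopic to $\ell$ inside the neighbourhood, so $\ell$ is contractible. Conversely, a contraction of $\ell$ gives a continuous map $g:[0,1]^2\to K$ extending $\ell$. Toss each coin $m$ times, and sample from a rational distribution within $1/m$ of the value of $g$ at the observed frequencies. By Bernstein's theorem, the output distribution converges uniformly to $g$. So for large $m$ this program meets $R$. ∎

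We have not bounded the size of the programs in Theorem 1. We also leave open whether the existence of a continuation is decidable for several coins.

## Appendix A

### Proof of Lemma 1(b)–(d)

Draw an edge $A\to B$ when the body of $A$ calls $B$. Let $M(p,\zeta)_{A,B}$ be the sum of $r(\nu)$ over the nodes of $A$ labelled $B$. For a strongly connected component $C$, let $M_C$ be the corresponding submatrix. When $\zeta>0$, it is zero or irreducible. In the latter case it has a positive left eigenvector $\ell$ for its spectral radius $\rho$.

Summing the weight lost at the call nodes $\nu$ of $A$, with labels $B(\nu)$, gives
$$1-\sum_vF_{A,v}(p,\zeta)=\sum_\nu r(\nu)\Bigl(1-\sum_w\zeta_{B(\nu),w}\Bigr). \tag{4}$$

**Claim 1.** *If $p\in E$, then $\rho(M_C(p,z))\le1$.*

Suppose $\rho>1$, and put $e^k_A=1-\sum_vz^k_{A,v}$ for $A\in C$. These numbers tend to $0$. They are positive, because $C$ contains a cycle and so allows arbitrarily deep calls. By (4), $e^{k+1}\ge M_C(p,z^k)e^k$. For large $k$ we have $\ell M_C(p,z^k)\ge\ell$. Then $\ell e^k$ is eventually non-decreasing, a contradiction.

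**Claim 2.** *Suppose that all procedures outside $C$ that are reachable from $C$ halt at $p$. Mark at least one value of each procedure in $C$. Suppose that, in the bodies of $C$, whenever a call to $C$ returns a marked value, there is no later call to $C$ and all subsequent leaves are marked. Then $\rho(M_C(p,z))<1$.*

We may assume $M_C\ne0$. Let $u_A>0$ be the probability that $A$ returns a marked value. Then $(M_Cu)_A$ is the probability that a direct call from $A$ to $C$ returns a marked value. In that event $A$ almost surely returns one too, so $M_Cu\le u$. Consider a shortest run of a procedure of $C$ that returns a marked value. None of its direct calls to $C$ does so. The inequality is therefore strict for that procedure, and $\rho\,\ell u<\ell u$.

**(b)** Let $J=\partial F/\partial\zeta$ at $(p,z(p))$. Suppose that $\xi\ne0$ satisfies $\xi=J\xi$ and $\sum_v\xi_{A,v}=0$ for all $A$. We have
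$$J_{(A,v),(B,w)}=\sum_{\nu\text{ in }A\text{ labelled }B}r(\nu)\,q(\nu,w,v),$$
where $q(\nu,w,v)$ is the probability of reaching a leaf labelled $v$ from the $w$-child of $\nu$. Hence $\sum_vJ_{(A,v),(B,w)}=M_{A,B}$.

Choose $C$ such that $\xi$ is non-zero on $C$ and vanishes on all other components reachable from $C$. Put $b_A=\sum_v|\xi_{A,v}|$ for $A\in C$. The triangle inequality gives $b\le M_Cb$. With Claim 1, this yields $\rho=1$, $b=M_Cb$ and $b>0$.

So equality holds in each triangle inequality. This means that if a call to $B\in C$ returns $w$ with $\xi_{B,w}\ne0$, every subsequent leaf $v$ of the caller $A\in C$ has $\xi_{A,v}$ non-zero and of the same sign. Each procedure of $C$ has values of both signs, since $b>0$ and the sums vanish. Thus no further call to $C$ can follow such a return: it could return the opposite sign. Mark the values where $\xi\ne0$. Claim 2 gives $\rho<1$, a contradiction.

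**(c)** Being the least non-negative solution is a first-order property, so $z$ and $E$ are semialgebraic. Continuity on $E$ follows from (a).

Let points $p^k\in E$ tend to $p\in U$. Passing to a subsequence, $z(p^k)\to\zeta\in X_p$. By Claim 1, $\rho(M_C(p,\zeta))\le1$ for every $C$. Suppose $p\notin E$, and put $e_A=1-\sum_vz_{A,v}(p)$. Choose $C$ such that $e$ is non-zero on $C$ and vanishes on all other components reachable from it. By (4), $e=M_C(p,z)e$ on $C$. Hence $\rho(M_C(p,z))=1$ and $e>0$ on $C$.

Since $z\le\zeta$, strict monotonicity of the spectral radius forces $M_C(p,z)=M_C(p,\zeta)$. Mark the values where $z<\zeta$. Every procedure of $C$ has one. Equality of the two matrices excludes a call to $C$ after a marked return. Moreover, a leaf below a marked return has strictly larger weight under $\zeta$ than under $z$, so its value is marked. Claim 2 again gives a contradiction.

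**(d)** The expected running times of the procedures are finite and satisfy $\tau=c+M\tau$. Here $c_A\ge1$ is the sum of $r(\nu)$ over all nodes of $A$. So $M\tau<\tau$, whence $\rho(M)<1$ and $\tau=(I-M)^{-1}c$. Both $c$ and $M$ are polynomial in $(p,z(p))$. ∎

### Proof of Lemma 7

Let $\overline{\mathcal A}$ consist of the functions in $\mathcal C$ that can be approximated by elements of $\mathcal A$ within every positive tolerance in $\mathcal C$. It is a ring, it is closed under such approximation, and it contains the inverses of its nowhere vanishing elements. Since $\sqrt{a^2+s^2}\in\mathcal S$ is within $s$ of $|a|$, it is closed under absolute values, maxima and minima. We show that $\overline{\mathcal A}=\mathcal C$.

**Claim 1 (Gluing).** *Let $g,h\in\mathcal C$. If finitely many sets $\{|g-g_i|<h\}$ with $g_i\in\overline{\mathcal A}$ cover $U$, then $|g-a|<h$ for some $a\in\mathcal A$.*

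By (F3), maxima and minima of polynomials give non-negative functions $\psi_i\in\overline{\mathcal A}$ that are positive exactly on these sets. The function $g^*=\sum_i\psi_ig_i/\sum_i\psi_i$ lies in $\overline{\mathcal A}$ and satisfies $|g-g^*|<h$. Approximate it within $h-|g-g^*|$.

**Claim 2.** *Let $Q=\sum_{i=0}^mc_iZ^i\in\mathcal A[Z]$, with $c_0<0<c_m$. Suppose that at no point of $U$ does a negative coefficient follow a positive one. Then the unique positive root $z$ of $Q$ lies in $\mathcal A$.*

At a given point, choose $k$ such that $c_i\le0$ for $i\le k$ and $c_i\ge0$ for $i>k$. Put $\Lambda=\sum_i|c_i|z^i$. Then
$$zQ'(z)=\sum_i(i-k-\tfrac12)c_iz^i\ge\Lambda/2.$$
The root is therefore simple, and $z,\Lambda\in\mathcal C$.

The negative terms of $Q(z)$ have total absolute value $\Lambda/2$, and so do the positive terms. So at each point there are $i<j$ such that $|c_i|z^i$ and $|c_j|z^j$ lie in $[\Lambda/(2m),\Lambda]$. Choose $\delta\in\mathcal S$ below all the functions $(\Lambda/(2mz^l))^2$ with $0\le l\le m$. For the indices just found, $z^{2(j-i)}$ is within a constant factor of $(c_i^2+\delta)/(c_j^2+\delta)$, which belongs to $\mathcal S$.

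By Lemma 5, there are thus finitely many elements of $\mathcal S$ such that, at each point, $z$ is within a fixed factor of one of them. Let $\theta\in(0,1/4)$ be rational. Taking finitely many rational multiples of these elements and gluing, we find $a\in\mathcal A$ with $|z-a|<\theta z$.

Put $s=4\theta a\in\mathcal S$, so that $|z-a|\le s/2$. If $\theta$ is small enough in terms of $m$, then
$$aQ'(a)\ge\Lambda/4,\qquad |a^lQ^{(l)}(a)/l!|\le4^m\Lambda\quad\text{for all }l.$$
With $L=1/Q'(a)$, the non-constant coefficients of (2) are at most $4^{m+2}\theta$ in absolute value. For small $\theta$, Lemma 6 gives $z\in\mathcal A$.

**Claim 3.** *For monic $Q\in\overline{\mathcal A}[Y]$ of degree $m\ge1$, there are finitely many functions in $\overline{\mathcal A}$ whose values at each point include all real roots of $Q$.*

We use induction on $m$. Take the functions provided for the monic multiples of the non-constant derivatives of $Q$. Add the functions $\pm(1+\sum_i|c_i|)$, where the $c_i$ are the coefficients of $Q$. Sort this list pointwise, using maxima and minima. Every real root of $Q$ then lies between two consecutive functions $a\le b$, and no derivative of $Q$ changes sign on $[a,b]$.

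Fix such a pair, and subtract from $Q$ the median of $Q(a)$, $0$ and $Q(b)$. This changes nothing at points where $Q$ has a root in $[a,b]$. The new $Q$ has exactly one root $u$ in $[a,b]$ at every point. This root is locally bounded and has closed graph, so $u\in\mathcal C$. It suffices to show that $u\in\overline{\mathcal A}$.

Put $v=Q(b)-Q(a)$, and write
$$B(t)=v\,Q\bigl(a+t(b-a)\bigr)=\sum_{i=0}^m\beta_i\binom mi t^i(1-t)^{m-i},\qquad\beta_i\in\overline{\mathcal A}.$$
If neither a polynomial nor any of its derivatives changes sign on $[0,1]$, its Bernstein coefficients weakly have the sign of the polynomial. Indeed, their successive differences are proportional to the coefficients of the derivative, so they are monotone by induction, and the extreme ones are the values at $0$ and $1$. Applied to $B'\ge0$, this gives $\beta_0\le\dots\le\beta_m$. Also, $\beta_0\le0\le\beta_m$.

Given $\delta\in\mathcal S$, choose $\beta_i^*\in\mathcal A$ at distance less than $\delta/m$ from $\beta_i+\delta(2i/m-1)$. These coefficients increase from a negative to a positive value. By Claim 2, with $Z=t/(1-t)$, the polynomial with Bernstein coefficients $\beta_i^*$ has a root $t\in\mathcal A$ with $0<t<1$. Then $|B(t)|<2\delta$.

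Put $u^*=a+t(b-a)\in\overline{\mathcal A}$. Since $|Q(u^*)|\le|v|$, we have $Q(u^*)^2<2\delta$. By monotonicity, $|Q|<\sqrt{2\delta}$ between $u$ and $u^*$. That interval contains a point at distance at least $|u-u^*|/(2m)$ from every complex root of $Q$. As $Q$ is monic,
$$\bigl(|u-u^*|/(2m)\bigr)^m<\sqrt{2\delta}.$$
Since $\delta\in\mathcal S$ was arbitrary, $u\in\overline{\mathcal A}$.

**Conclusion.** Let $g,h\in\mathcal C$ with $h>0$. The graph of $g$ is defined by sign conditions on finitely many $Q_j\in\mathbb Q[p][Y]$. For each $p$, the value $g(p)$ is a root of some $Q_j(p,\cdot)$ that is not identically zero. Otherwise all the signs would be constant near $g(p)$.

Let $c_1,\dots,c_l\in\mathbb Q[p]$ be the coefficients of the $Q_j$. For $I\subseteq\{1,\dots,l\}$, let $Z_I\subseteq U$ be the common zero set of the $c_i$ with $i\in I$. We show by downward induction on $I$ that $Z_I$ is covered by finitely many sets $\{|g-g^*|<h\}$ with $g^*\in\overline{\mathcal A}$.

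Remove from $Z_I$ the open sets already covering the $Z_J$ with $J\supsetneq I$. The remainder $K$ is closed and semialgebraic, and we may assume it is non-empty. On $K$, each $c_i$ vanishes everywhere or nowhere. Delete the vanishing coefficients and multiply the $Q_j$ that remain non-zero. The product has $g$ as a root on $K$, and its leading coefficient $c$ vanishes nowhere on $K$.

Thus, on $K$, the function $cg$ is a root of a monic polynomial over $\mathbb Q[p]$. Let $u_1,\dots,u_k$ be the functions that Claim 3 provides for this polynomial. Choose $\delta\in\mathcal S$ with $\delta\le c^2$ on $K$. At each point of $K$, the function $g$ equals one of the functions
$$u_ic/\max(c^2,\delta)\in\overline{\mathcal A}.$$
This completes the induction. Since $Z_\emptyset=U$, Claim 1 finishes the proof. ∎

## References

[1] Artin, M., Mazur, B.: On periodic points. *Annals of Mathematics* 81, 82–99 (1965).

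[2] Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry*. Springer (1998).

[3] Etessami, K., Yannakakis, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM* 56(1) (2009).

[4] Flajolet, P., Pelletier, M., Soria, M.: On Buffon machines and numbers. *Proceedings of SODA* (2011).

[5] Gafni, E., Koutsoupias, E.: Three-processor tasks are undecidable. *SIAM Journal on Computing* 28, 970–983 (1999).

[6] Genco, F.A.: A logic of knowledge and justifications, with an application to computational trust. arXiv:2405.15647 (2024).

[7] González-Vega, L., Lombardi, H., Mahé, L.: Virtual roots of real polynomials. *Journal of Pure and Applied Algebra* 124, 147–166 (1998).

[8] Herlihy, M., Rajsbaum, S.: The decidability of distributed decision tasks. *Proceedings of STOC* (1997).

[9] Keane, M.S., O'Brien, G.L.: A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 213–219 (1994).

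[10] Mossel, E., Peres, Y.: New coins from old: computing with unknown bias. With an appendix by C. Hillar. *Combinatorica* 25, 707–724 (2005). Numbering as in arXiv:math/0304143.

[11] Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115 (2005).

[12] Paes Leme, R., Schneider, J.: Multiparameter Bernoulli factories. arXiv:2202.07216 (2022).

[13] Paes Leme, R., Schneider, J.: Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595 (2026).

[14] Rotman, J.J.: *An Introduction to the Theory of Groups*, 4th edn. Springer (1995).

[15] D'Asaro, F.A., Primiero, G.: Probabilistic typed natural deduction for trustworthy computations. *International Workshop on Trust in Agent Societies* (2021).

[16] von Neumann, J.: Various techniques used in connection with random digits. *Applied Mathematics Series* 12, 36–38 (1951).
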